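# The Rate Redundancy of Secure Gray-Wyner Coding with a Split Secret Cannot Be Approximated

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study lossless Gray-Wyner coding of two discrete memoryless sources when an eavesdropper reads the common link. The equivocation rate about a function of the sources, the *secret*, must be maximal. The *rate redundancy* is the excess of the least total rate over the joint entropy. Benammar and Zaidi gave single-letter regions when the secret is the whole source pair and when both receivers reproduce it. We show that these results have no computable extension, even a very coarse one, to a *split* secret, made of some bits of each source. For every constant $C>2$, no algorithm that is given the source can tell a redundancy of at most $2$ bits from one of at least $C$ bits. Hence the redundancy cannot be approximated within any constant factor and additive constant, and every computable inner or outer bound misjudges it by an unbounded factor. The network has two receivers, noiseless links and no side information. The source probabilities are rational, and the alphabets are finite but of unbounded size. The proof is a reduction from the subgroup tests of Bowen, Chapman, Lubotzky and Vidick.

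## I. Introduction

The information theory of secrecy, which goes back to Shannon [1], has mostly aimed at single-letter formulas. An early one for source coding is due to Yamamoto [2]. His encoder describes one source over a public link while hiding another, and the two may be correlated in any way.

Benammar and Zaidi [3] added private links and a second receiver, which gives the Gray-Wyner network [4] with an eavesdropper on the common link. They found the optimal regions for two kinds of secret. In both, secrecy drives information that the two receivers share off the common link, so that it must be sent twice. We ask whether the resulting loss can be determined for other secrets, if only approximately.

### *A. Gray-Wyner Model and Contributions*

An encoder observes a memoryless pair $(S_1^n,S_2^n)$. It reaches both receivers through a public link of rate $R$, and Receiver $j$ through a private link of rate $R_j$. Receiver $j$ reproduces $S_j^n$ losslessly. The public link must leak nothing, in rate, about a secret $S_0=\zeta(S_1,S_2)$. Let $\rho$ be the least value of $R+R_1+R_2-H(S_1,S_2)$, which would be zero without the eavesdropper.

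| Secret $S_0$ | Redundancy $\rho$ |
|---|---|
| The pair $(S_1,S_2)$ | $I(S_1;S_2)$, by [3, Theorem 4] |
| A function of $S_1$ that is also a function of $S_2$ | $H(S_0)$, by [3, Corollary 4] |
| A function of $S_1$ | $I(S_0;S_2)$, by standard binning (Proposition 1) |
| Some bits of $S_1$ and some bits of $S_2$ | Not approximable by any algorithm (Theorem 1) |

Our contribution is the last row. When the alphabets are part of the input, $\rho\le2$ cannot be distinguished from $\rho\ge C$, however large the constant $C$ is. Every computable converse therefore certifies at most $2$ bits on some source that needs $C$. Every computable achievability bound charges at least $C$ bits on some source that needs at most $2$.

The main step is a converse that holds at all blocklengths. It shows that, for suitable sources, a code of bounded redundancy must repeat data across time according to an approximate finite group action.

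### *B. Related Work*

Variants of Yamamoto's setting are studied in [5], and privacy between the receivers of a Gray-Wyner network in [6]. Körner [7] discussed whether single-letter characterizations always exist. Li [8] proved that the exact solvability of network coding is undecidable.

We rely on the undecidability theorem of [9], [10], which strengthens $\mathrm{MIP}^*=\mathrm{RE}$ [11]. The closest work in method is that of Xiao [12], who uses the same theorem to show that quantum capacity cannot be approximated within one qubit. There too, time indices are the points of an action, and letters carry random identifiers and a proper colouring. Wydaeghe [13] constructs a Gaussian network with noncomputable capacity, and reviews recent uncomputability results for relay and interference channels. Those results concern channels, and additive errors or exact values. Our converse must instead handle codes whose redundancy is any constant multiple of the intended one.

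Several tools are borrowed. We use two-source extractors [14], with seeds of growing lengths selected by a label, an arrangement inspired by correlation breakers [15], [16]. Lemma 3 is in the spirit of Farah's approximate homomorphisms [17] and uses the robust Arrow theorem [18], [19]. Lemma 4 is an approximate form of Stallings folding [20].

### *C. Outline and Notation*

Section II defines the model and states the results. Section III constructs the hard sources. The longer proofs are in the appendices.

Logarithms are to base $2$, $h_2$ is the binary entropy, $[1:n]=\{1,\dots,n\}$, and $\triangle$ is symmetric difference. We write $Y_J=(Y_p)_{p\in J}$. The *deficiency* of a random string $\xi$ of $|\xi|$ bits is
$$\operatorname{def}(\xi|T)=|\xi|-H(\xi|T).$$
It is nonnegative, grows with the conditioning, and is at least the sum of the deficiencies of disjoint substrings.

## II. Secure Lossless Gray-Wyner Problems

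### *A. System Model and Definitions*

A source is a p.m.f. $P$ of $(S_1,S_2)$ on finite alphabets, together with a secret $S_0=\zeta(S_1,S_2)$.

**Definition 1.** *A code of length $n$ maps $(S_1^n,S_2^n)$ to messages $(W,W_1,W_2)$, and Receiver $j$ estimates $S_j^n$ from $(W,W_j)$. A triple $(R,R_1,R_2)$ is achievable with perfect secrecy if some sequence of codes has asymptotic message rates at most $(R,R_1,R_2)$, vanishing probability of error, and*
$$\tfrac1nH(S_0^n|W)\to H(S_0).$$
*The redundancy $\rho$ is the infimum of $R+R_1+R_2-H(S_1,S_2)$ over these triples.*

Perfect secrecy thus has the normalized meaning that it has in [3].

**Definition 2.** *A source is split if $S_1$ and $S_2$ are bit strings of fixed lengths, $P$ is rational, and $S_0$ is uniformly distributed and consists of prescribed bits of $S_1$ and prescribed bits of $S_2$.*

An algorithm receives a split source as the table of $P$ and the list of secret positions.

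For any achievable triple, Fano's inequality gives
$$\begin{aligned}n(R+R_1+R_2)+o(n)&\ge H(W)+H(S_1^n|W)+H(S_2^n|W)\\&\ge nH(S_1,S_2)+I(S_1^n;S_2^n|W).\end{aligned}\tag{1}$$

### *B. Secret Reproduced by One Receiver*

We first record the easy case, which shows that a hard secret must involve both sources.

**Proposition 1.** *Every source has $\rho\le I(S_0;S_2)$, with equality if $S_0$ is a function of $S_1$.*

*Proof.* Bin $S_2^n$ twice, independently at random. Send the first index, of rate $H(S_2|S_0)+\epsilon$, as $W$. Send the second, of rate $I(S_0;S_2)$, on both private links. Both receivers recover $S_2^n$, and a further private rate $H(S_1|S_2)+\epsilon$ delivers $S_1^n$.

By the Slepian-Wolf theorem, $(W,S_0^n)$ also determines $S_2^n$ with high probability. So $H(W|S_0^n)\ge nH(S_2|S_0)-o(n)$, and the leakage is at most $n\epsilon+o(n)$. Let $\epsilon\to0$.

If $S_0$ is a function of $S_1$, then $I(S_1^n;S_2^n|W)\ge nI(S_0;S_2)-I(S_0^n;W)$, and (1) gives the converse. □

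For example, let $(S_1,S_2)$ be doubly symmetric binary with crossover probability $p$. Hiding $S_1$ costs $1-h_2(p)$, while hiding $S_1\oplus S_2$ is free.

### *C. Secret Split Between the Receivers*

The following theorem is our main result.

**Theorem 1.** *Let $C>2$. There is no algorithm that accepts every split source with $\rho\ge C$ and accepts no split source with $\rho\le2$. This holds even if the algorithm may run forever on the sources that it does not accept.*

*Proof.* The proof is given in Section III-B. In outline, we attach to a Turing machine a computable sequence of finite lists of split sources. If the machine halts, every list has a member with $\rho\le2$. Otherwise, in some list every member has $\rho\ge C$. □

**Corollary 1.** *For no integer $c\ge1$ is there an algorithm that returns, for every split source, a rational $\hat\rho$ with $\rho/c-c\le\hat\rho\le c\rho+c$.*

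*Proof.* Accepting when $\hat\rho>3c$ would contradict Theorem 1 with $C=5c^2$. □

Call a function $\varphi$ of the source *effective* if some algorithm, given the source and a rational $x$, halts exactly when $\varphi>x$. Computable functions are effective. So is the minimum of a rational combination of entropies under finitely many non-strict constraints of the same form, provided that the number of letters and the auxiliary alphabet sizes are computable from the source. Indeed, by compactness a fine enough grid certifies $\varphi>x$.

**Corollary 2.** *Let $\varphi$ be effective on split sources, and let $C>2$ be an integer.*

i) *If $\varphi\le\rho$ for all split sources, then one of them has $\varphi\le2$ and $\rho\ge C$.*

ii) *If $\varphi\ge\rho$ for all split sources, then one of them has $\rho\le2$ and $\varphi\ge C$.*

*Proof.* Otherwise, accept when $\varphi>2$ in case i), and when $\varphi>C$ in case ii). This contradicts Theorem 1 with the constant $C+1$. □

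**Remark 1.** *In particular, no region of the form given in [3], with computable cardinality bounds, is valid for all secrets. Our converse uses the code only through (1) and the secrecy constraint. The results therefore also hold for stochastic encoders, and for the lossy model at zero Hamming distortion.*

**Remark 2.** *The alphabets of the hard sources are unbounded, and we do not claim that any single source has noncomputable redundancy. The unbounded factor concerns the redundancy. The total rate always lies between $H(S_1,S_2)$ and $2H(S_1,S_2)$.*

## III. A Class of Hard Sources

### *A. Subgroup Tests and Source Alphabets*

Let $F$ be a finitely generated free group, and let $F_r$ be the set of its elements of length at most $r$. A *test* is an integer $L\ge1$ and a family $\mathcal D$ of subsets of $F_L$. When $F$ acts on a finite nonempty set, a point $x$ *passes* if $\{v\in F_L:vx=x\}\in\mathcal D$.

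**Theorem 2** ([9, Theorem 7.3], [10, Theorem 1.1])**.** *From a Turing machine one can compute a free group and a test with the following properties. If the machine halts, then in some finite action all points pass. Otherwise there is $\gamma>0$ such that in every finite action at least a fraction $\gamma$ of the points fail.*

In [9] a test is a distribution on finitely many such conditions. The form above follows by taking the conjunction of those of positive weight.

Fix a test, a positive multiple $r$ of $L$, and an integer $k\ge2$. Put $m=|F_r|$. An *$\ell$-record* is a string of $m$ fields of $\ell$ bits each, indexed by $F_r$. A letter of $S_1$ has three parts.

i) *Names.* For each *round* $j\in[1:k]$ and each $w\in F_{2r}$ there is a name $a_w^j$. It consists of a *colour* of $\lceil\log|F_{2r}|\rceil$ bits and a $k^j$-record. For $w\in F_r$, the names define the *round-$j$ label* and the *label*
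$$\lambda_w^j=(a^j_{vw})_{v\in F_r},\qquad\lambda_w=(\lambda_w^1,\dots,\lambda_w^k).$$
We identify the bit strings of the length of $\lambda_w$ with $[1:Q]$, and put $t=Q^2$.

ii) *Seeds.* For each $w\in F_r$ and $\nu\in[1:Q]$ there is a $Q^{2\nu}$-record $x_w^\nu$.

iii) *Checks.* For each $w\in F_r$ there is a bit $z_w$.

A letter of $S_2$ consists of one $t$-record $y_w$ for each $w\in F_r$.

Let $g$ be a Boolean function of two strings of $b=mQ^{2Q}$ bits, shorter arguments being padded with zeros. Let $\mathcal E=\mathcal E(r,k,g)$ be the set of pairs of letters such that, for all $j$,
$$z_w=g(x_w^{\lambda_w},y_w)\qquad(w\in F_r),\tag{2}$$
$$a_w^j=a_{w'}^j\ \Rightarrow\ \lambda_w^j=\lambda_{w'}^j\qquad(w,w'\in F_r),\tag{3}$$
$$\{v\in F_L:a^j_{vw}=a^j_w\}\in\mathcal D\qquad(w\in F_{r-L}).\tag{4}$$
For each $w\in F_r$, the secret contains field $w$ of every $a_w^j$, of every $x_w^\nu$, and of $y_w$. It contains nothing else.

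**Definition 3.** *An admissible word of length $n$ is a random element $(A,Y)$ of $\mathcal E^n$ whose $n$ secrets are independent and uniform. Here $A$ collects the letters of $S_1$ and $Y$ those of $S_2$. The letters need not be independent.*

### *B. Redundancy Gap*

Admissible words control the redundancy through the following lemma, proved in Appendix A.

**Lemma 1.**

i) *If every admissible word, of every length $n$, has $I(A;Y)\ge Cn$, then every p.m.f. on $\mathcal E$ with uniform secret has $\rho\ge C$.*

ii) *If an admissible word of length $n$ has a rational law, then the average of its $n$ letter distributions has $\rho\le I(A;Y)/n$.*

The next theorem relates admissible words to finite actions.

**Theorem 3.**

i) *Suppose that at least a fraction $\gamma>0$ of the points fail in every finite action. Let $C\ge1$ and $r>16CL|F_L|/\gamma$. Then for all large $k$ there is a $g$ such that every admissible word, of every length $n$, has $I(A;Y)>Cn$.*

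ii) *Suppose that all points pass in an action on $n$ points. Then for all $r,k,g$ there is an admissible word of length $n$ with a rational law and $I(A;Y)\le n$.*

*Proof.* The proof is in Appendix B, and we outline it here. Given an action, letter $l$ stores at index $w$ the data of the point $wl$. The $mn$ checks are then copies of only $n$ bits. Conversely, from any admissible word with $I(A;Y)\le Cn$ we extract representatives of which almost all labels of some round are copies. Each representative costs almost one bit of mutual information. So there are few of them, and they can be folded into an action in which most points pass. □

*Proof of Theorem 1.* Let $\mathcal L(r,k,g)$ be the set of p.m.f.s on $\mathcal E$ that have a uniform secret and whose conditional probabilities given the secret are multiples of $|\mathcal E|^{-2}$. This is a computable, finite, possibly empty list of split sources.

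Suppose that the machine does not halt. By Theorem 3 i) and Lemma 1 i), all members of some list have $\rho\ge C$.

Suppose that it halts, and fix any $r,k,g$. Let $P$ be the average letter distribution of the word in Theorem 3 ii), and put $\theta=1/|\mathcal E|$. Round each $(1-\theta)P(s_1,s_2|s_0)$ up to a multiple of $\theta^2$. For each $s_0$ the sum stays at most $1$. Hence some $P'\in\mathcal L(r,k,g)$ equals $(1-\theta)P+\theta P''$, where $P''$ is a rational p.m.f. on $\mathcal E$ with uniform secret. Concatenate independent copies of the word and independent letters of law $P''$, the latter filling a fraction $\theta$ of the positions. Lemma 1 ii) gives
$$\rho(P')\le1+\theta\log|\mathcal E|\le2.$$

Now run a supposed algorithm on all members of all lists in parallel, and stop once all members of one list are accepted. This procedure stops exactly when the machine does not halt, which is impossible. □

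## Appendix A
## Proof of Lemma 1

### *A. Proof of Converse*

Take a sequence of codes as in Definition 1. Given $W=w$, let $nd_w$ be the divergence of the law of $S_0^n$ from the uniform law. Secrecy means that $\mathbb E\,d_W\to0$. By Marton's inequality [21], this conditional law can be coupled with a uniform word so that the expected fraction $\delta_w$ of differing positions is at most $\sqrt{d_w}$.

At each differing position, replace the source letter by a fixed element of $\mathcal E$ that has the new secret. The result is an admissible word. By Fano's inequality, each of the three entropies in its mutual information has changed by at most $n(h_2(\delta_w)+\delta_w\log|\mathcal E|)$. Averaging over $w$ gives $I(S_1^n;S_2^n|W)\ge Cn-o(n)$, and (1) completes the proof.

### *B. Proof of Achievability*

We cover a type class by permuted copies of a subset, as in Ahlswede [22]. Let $(A,Y)$ have length $n_0$ and average letter distribution $P$. Fix a small $\epsilon>0$. For blocklength $n$, let $s\le(1-\epsilon)n/n_0$ be the largest integer such that the law of $(A,Y)$ is a type with denominator $s$. Put $n'=sn_0$.

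*Codebook Generation:* Let $\mathcal C\subseteq\mathcal E^{n'}$ be the class of that type. It lies in the class $\mathcal T_P$ of words of letter type $P$. A random permutation of the positions makes $\mathcal C$ cover a given word of $\mathcal T_P$ with probability $|\mathcal C|/|\mathcal T_P|$. So $\mathcal T_P$ is covered by some $M=\lceil(1+\ln|\mathcal T_P|)|\mathcal T_P|/|\mathcal C|\rceil$ permuted copies, and
$$\log M\le nH(P)-sH(A,Y)+o(n).$$

*Encoding:* With probability tending to one, each $e\in\mathcal E$ occurs at least $n'P(e)$ times. Otherwise an error is declared publicly. The encoder keeps the first $n'P(e)$ occurrences of each $e$. It publishes the positions and values of the other letters, using $n\epsilon'+o(n)$ bits, where $\epsilon'=h_2(\epsilon)+\epsilon\log|\mathcal E|$. It also publishes the index of a copy that contains the kept word.

The two projections of that copy have at most $2^{sH(A)}$ and $2^{sH(Y)}$ elements. The private links carry the indices of the kept word in these projections.

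*Decoding:* Each receiver looks up its word and reinserts the other letters. The total number of bits is at most $nH(P)+sI(A;Y)+n\epsilon'+o(n)$.

*Equivocation Analysis:* When no error is declared, $W$ and $S_0^n$ confine the kept word to a conditional type class of size at most $2^{sH(A,Y)-n'H(S_0)}$. Thus
$$H(S_0^n|W)=nH(P)-H(W)-H(S_1^n,S_2^n|W,S_0^n)\ge n'H(S_0)-n\epsilon'-o(n).$$
Letting $\epsilon\to0$ slowly with $n$ completes the proof. □

## Appendix B
## Proof of Theorem 3

### *A. Proof of Converse*

We use three lemmas, proved in Appendices C, D and E. The first says that a check between unpredictable arguments costs one bit.

**Lemma 2.** *For fixed $r$ and all large $k$ there is a $g$ with the following property. Let $(X,Y,T)$ be finite random variables with $X,Y\in\{0,1\}^b$. Let $\xi$ and $\eta$ be substrings of $X$ and $Y$, at fixed positions, of at least $t$ bits each. Then*
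$$I(X,g(X,Y);Y|T)\ge1-\frac{2\operatorname{def}(\xi|T)}{|\xi|}-\frac{2\operatorname{def}(\eta|T)}{|\eta|}-\frac6Q.$$

The second finds representatives for a rich family of sets of small cost.

**Lemma 3.** *For fixed $m$ there is a function $\delta=\delta(\epsilon)$, tending to $0$ with $\epsilon$, with the following property. Let $\kappa\ge0$ be a function on the subsets of a finite nonempty set $V$ such that*
$$\kappa(V\setminus J)=\kappa(J),\qquad\kappa(J\cap J')\le\kappa(J)+\kappa(J').\tag{5}$$
*Let $\mathcal J=\{J:\kappa(J)\le\epsilon\}$, and suppose that*
$$|\{D\cap J:J\in\mathcal J\}|\ge2^{|D|/m-\epsilon|V|}\quad\text{for all }D\subseteq V.\tag{6}$$
*Then there are $B\subseteq V$ and $\pi:V\to B$ such that*

a) *every subset of $B$ equals $J\cap B$ for some $J$ with $\kappa(J)\le\delta$;*

b) *$|J\triangle\pi^{-1}(J)|\le\delta|V|$ for every $J\in\mathcal J$.*

The third concerns the names of one round. Let $G$ be a finite set indexing letters that satisfy (3) and (4). Positions in $G\times F_{2r}$ then have names, and those in $G\times F_r$ have labels. Call an equivalence relation $\approx$ on $G\times F_r$ *compatible* if related positions have equal labels, and positions of the same letter with equal labels are related.

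Let $F$ act on $G\times F$ by $v(l,w)=(l,vw)$. Let $\sim_a$ be the equivalence relation on $G\times F$ generated by the pairs $(vp,vp')$ with $p\approx p'$ and $v\in F_a$. Then
$$p\sim_ap',\ v\in F_h\ \Rightarrow\ vp\sim_{a+h}vp'.\tag{7}$$
By the definition of a label, positions in $G\times F_{2r}$ related by $\sim_r$ have equal names. Let $N(a,h)$ be the number of classes of $\sim_a$ that meet $G\times F_h$.

**Lemma 4.** *Suppose that $\approx$ is compatible, $N(0,r)\le2Cn$, $N(r,0)\ge n/2>0$ and $r\ge16CL$. Then in some finite action at most a fraction $16CL|F_L|/r$ of the points fail.*

Take $g$ from Lemma 2. Suppose that for infinitely many $k$ there is an admissible word with
$$I(A;Y)\le Cn.\tag{8}$$
By concatenating independent copies, assume $n\ge k$. Below, $k\to\infty$, hence $Q\to\infty$, and implied constants depend only on the test, $r$ and $C$.

Let $V=[1:n]\times F_r$, and call its $mn$ elements *registers*. Register $p$ has a label $\lambda_p$, seeds $X_p^\nu$, a check $Z_p$ and a record $Y_p$. Denote the secret fields of its round-$j$ name, of $X_p^\nu$ and of $Y_p$ by $\alpha_p^j$, $\xi_p^\nu$ and $\eta_p$. All these fields are independent and uniform.

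*Step 1: Pointwise information.* For $J\subseteq V$, let $\iota(J)=-\log P_{Y_J}(Y_J)$, a function of $Y$. If a random variable $T$ determines the set $J$, then
$$0\le\mathbb E\,\iota(J)-H(Y_J|T)\le I(Y;T).\tag{9}$$
Indeed, the middle term is the average divergence of the conditional law of $Y_J$ from its unconditional law.

Let $\beta\ge0$ be the maximum over all $J,J'$ of
$$\iota(J\cup J')+\iota(J\cap J')-\iota(J)-\iota(J').$$
For fixed $J,J'$, the mean of $2$ raised to this expression is at most $\sum P_{Y_J}P_{Y_{J'}}/P_{Y_{J\cap J'}}=1$. There are $4^{mn}$ pairs, so Jensen's inequality gives $\mathbb E\beta\le2mn$. At every outcome, $\iota$ is submodular up to the error $\beta$.

*Step 2: Choice of a round.* Let $\mathcal P_j$ be the partition of $V$ according to $(\lambda_p^1,\dots,\lambda_p^j)$, with $\mathcal P_0=\{V\}$. Its cells are indexed by at most $Q$ values and may be empty. Put $\Sigma_j=\sum_{\Pi\in\mathcal P_j}\iota(\Pi)$. By (9) with $T=A$,
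$$\mathbb E\Sigma_k\le m^2nt+QCn.$$
Since $\Sigma_0\ge0$, we can fix a round $j$ with $\mathbb E[\Sigma_j-\Sigma_{j-1}]\le O(nt/k)$. Define
$$\kappa(J)=\frac1{nt}\Big(3Q\beta+\sum_{\Pi\in\mathcal P_{j-1}}\big[\iota(\Pi\cap J)+\iota(\Pi\setminus J)-\iota(\Pi)\big]\Big).$$
The sum is invariant under complementing $J$, is at least $-Q\beta$, and is submodular up to $2Q\beta$. Hence $\kappa\ge0$ and (5) holds.

Call $J$ a *label set* if membership of $p$ in $J$ depends only on $\lambda_p^j$. For such a set, $\Pi\cap J$ and $\Pi\setminus J$ are unions of cells of $\mathcal P_j$. At most $Q$ uses of approximate subadditivity give
$$\kappa(J)\le e:=\frac{\Sigma_j-\Sigma_{j-1}+4Q\beta}{nt}\quad\text{for every label set }J.\tag{10}$$
In particular $e\ge0$. Also $\mathbb Ee=o(1)$, because $t=Q^2$.

*Step 3: Representatives.* Let $U$ consist of $Y$ and the labels of the rounds before $j$. It determines $\kappa$. Those labels have $O(nk^{j-1})$ bits, so (8) gives $\operatorname{def}(\alpha_V^j|U)=o(nk^j)$. Call a value $u$ *good* if
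$$\mathbb P(e>\epsilon\,|\,U=u)\le\epsilon/4,\qquad\operatorname{def}(\alpha_V^j|U=u)\le\epsilon nk^j/4.\tag{11}$$
Let $\epsilon\ge4/k$ tend to zero slowly enough. By Markov's inequality, $U$ is good with probability $1-o(1)$.

We verify (6) for a good $u$. For some $i\in[1:k^j]$, the $i$th bits of the fields $\alpha_p^j$, $p\in V$, have deficiency at most $\epsilon n/4$ given $U=u$. For $w\in F_r$, let $J_w$ be the set of registers whose round-$j$ name has a $1$ in bit $i$ of field $w$. These are label sets, so they lie in $\mathcal J$ when $e\le\epsilon$.

For any $D\subseteq V$, the tuple $(D\cap J_w)_w$ determines the $i$th bits of $\alpha_p^j$ for $p\in D$. Bounding its entropy from both sides,
$$|D|-\frac{\epsilon n}4\le1+m\log|\{D\cap J:J\in\mathcal J\}|+\frac\epsilon4m|V|.$$
Since $\epsilon n\ge4$, this implies (6).

For each good $u$, choose $B$ and $\pi$ by Lemma 3, with $\delta=o(1)$. For the other values put $B=\emptyset$.

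Suppose that $U$ is good and $e\le\epsilon$. A uniformly random label set separates any two registers with different round-$j$ labels with probability $1/2$. Property b) therefore gives
$$|\{p:\lambda_p^j\ne\lambda^j_{\pi(p)}\}|\le2\delta|V|.\tag{12}$$

*Step 4: Each representative costs one bit.* We show that
$$\mathbb E|B|\le Cn+o(n).\tag{13}$$
Let $T_1=(\lambda_V,B)$. Expressions involving sets that depend on $T_1$ are evaluated under the conditional law for each value of $T_1$, and then averaged. We will use $I(Y;A,B)\le(C+m)n$.

We first choose an order on $V$. Let $\Pi(p)$ be the cell of $\mathcal P_{j-1}$ containing $p$. For a fixed $\Gamma\subseteq V$ and $p\notin\Gamma$, define the number
$$d_p(\Gamma)=\mathbb E\big[\mathbb 1(p\in B)\operatorname{def}(\eta_p|A,B,Y_{\Pi(p)\cap B\cap\Gamma})\big]\in[0,t].$$
For $\Pi\in\mathcal P_{j-1}$, write $\Pi'=\Pi\cap B\cap\Gamma$ and $\Pi''=(\Pi\cap B)\setminus\Gamma$. The properties of the deficiency and (9) give
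$$\begin{aligned}\sum_{p\notin\Gamma}d_p(\Gamma)&\le\sum_\Pi\big[\operatorname{def}(\eta_V|A,B)+I(Y_{\Pi'};Y_{\Pi''}|A,B)\big]\\&\le2Q(C+m)n+\mathbb E\sum_\Pi\big[\iota(\Pi')+\iota(\Pi'')-\iota(\Pi'\cup\Pi'')\big].\end{aligned}$$
The last sum is zero if $U$ is not good. Otherwise, a) gives a set $J$ with $J\cap B=\Gamma\cap B$ and $\kappa(J)\le\delta$. Enlarging $\Pi'$ to $\Pi\cap J$, and then $\Pi''$ to $\Pi\setminus J$, lowers each bracket by at most $2\beta$. So the sum is at most $nt\,\kappa(J)\le\delta nt$.

Thus $\sum_{p\notin\Gamma}d_p(\Gamma)\le\delta'nt$ for all $\Gamma$, with one $\delta'=o(1)$. Order $V$ greedily, appending to the set $\Gamma$ already listed a register that minimizes $d_p(\Gamma)$. This minimum is at most $\sqrt{\delta'}\,t$ as long as at least $\sqrt{\delta'}\,n$ registers remain. Hence
$$\sum_pd_p(\{q:q<p\})=o(nt).\tag{14}$$

Next, reveal the checks in increasing order of their labels. Put
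$$B_\nu=\{p\in B:\lambda_p=\nu\},\qquad M_\nu=(X_p^\nu,Z_p)_{p\in B_\nu},\qquad T_{\nu+1}=(T_\nu,M_\nu).$$
Then
$$\begin{aligned}I(A;Y)&\overset{(a)}{\ge}I(A;Y|T_1)\overset{(b)}{\ge}\sum_{\nu=1}^QI(M_\nu;Y|T_\nu)\\&\overset{(c)}{\ge}\sum_{\nu=1}^Q\sum_{p\in B_\nu}I\big(X_p^\nu,Z_p;Y_p\,\big|\,T_\nu,Y_{\{q\in B_\nu:\,q<p\}}\big).\end{aligned}\tag{15}$$
Here $(a)$ holds because $\lambda_V$ is a function of $A$, and $B$ is a function of $(Y,\lambda_V)$. Steps $(b)$ and $(c)$ use the chain rule.

By (2), Lemma 2 applies to each term, with the substrings $\xi_p^\nu$ and $\eta_p$. Its three error terms add up as follows.

- Since $T_\nu$ is a function of $(A,B)$ and $B_\nu\subseteq\Pi(p)\cap B$, the deficiencies of the $\eta_p$ sum to at most (14). They contribute $o(n)$.
- For a given $\nu$, the deficiencies of the $\xi_p^\nu$ sum to at most
$$\operatorname{def}(\xi_V^\nu|T_\nu,Y)\le Cn+H(T_\nu)\le Cn+mn\big(\log Q+2+mQ^{2\nu-2}\big).$$
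Dividing by $Q^{2\nu}$ and summing over $\nu$ gives $o(n)$.
- The terms $6/Q$ sum to at most $6mn/Q=o(n)$.

Together with (8), this proves (13).

*Step 5: A finite action.* By (13), for large $k$ some good $u$ has $|B|\le2Cn$. Condition on $U=u$, so that $\pi$ is fixed. Let $G$ be the set of those $l\in[1:n]$ for which $\lambda_p^j=\lambda^j_{\pi(p)}$ at all registers $p=(l,w)$. By (11) and (12), $\mathbb E[n-|G|]=o(n)$.

Let $\approx$ be the equivalence relation on $G\times F_r$ generated by two kinds of pairs: those with $\pi(p)=\pi(p')$, and those in one letter with equal round-$j$ labels. It is compatible for the names of round $j$, and $N(0,r)\le|B|\le2Cn$.

The set $G$ and the relation $\approx$ can be described in $n(1+m^2)$ bits, and they determine $\sim_r$. Given them, the secret round-$j$ name fields of the registers in $[1:n]\times F_0$ are specified by $N(r,0)+n-|G|$ strings of $k^j$ bits. By (11),
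$$(1-\epsilon)nk^j\le n(1+m^2)+k^j\,\mathbb E\big[N(r,0)+n-|G|\big].$$
For large $k$, some outcome therefore has $N(r,0)\ge n/2$. Lemma 4 gives a finite action in which the fraction of failing points is at most $16CL|F_L|/r<\gamma$. This contradiction proves part i).

### *B. Proof of Achievability*

Let $F$ act on $[1:n]$ so that all points pass. Colour the points greedily with $|F_{2r}|$ colours, so that $i$ and $vi$ have different colours whenever $v\in F_{2r}$ and $vi\ne i$. Give each point $k$ names bearing its colour, $Q$ seeds and a record $y$, with all fields independent and uniform. Letter $l$ holds at index $w$ the data of the point $wl$, and the checks are defined by (2).

For $w,w'\in F_r$, the colours ensure that $a_w^j=a_{w'}^j$ exactly when $wl=w'l$. The label at $w$ depends only on the point $wl$. Hence (3) and (4) hold. Field $w$ of each record of point $i$ occurs exactly once in the secret, namely in letter $w^{-1}i$. So the word is admissible, and its law is rational.

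Finally, the names and seeds are independent of $Y$, and the check at $(l,w)$ depends only on the point $wl$. The checks are thus copies of $n$ bits, and $I(A;Y)\le n$. □

## Appendix C
## Proof of Lemma 2

Let $K=2^{t/2}$. Following [14], we choose $g$ so that
$$\Big|\sum_{x,y}\phi(x)\psi(y)(-1)^{g(x,y)}\Big|\le\frac1Q\tag{16}$$
for all real vectors $\phi,\psi$ with $\ell_1$-norm at most $1$ and $\ell_\infty$-norm at most $1/K$.

By convexity, it suffices to treat vectors with exactly $K$ nonzero entries, each $\pm1/K$. There are at most $2^{2K(b+1)}$ such pairs. For a uniformly random $g$, Hoeffding's inequality bounds the failure probability of each pair by $2\exp(-K^2/(2Q^2))$. Since $\log K=Q^2/2$ and $\log b=O(Q\log Q)$, a suitable $g$ exists for large $k$.

The claimed bound is linear in the deficiencies, so we may fix the value of $T$. Call a value of $X$, or of $Y$, *heavy* if its probability exceeds $1/K$. Put $Z=g(X,Y)$ and
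$$\omega(x,z,y)=1+\mathbb 1(\text{neither }x\text{ nor }y\text{ is heavy})\,(-1)^{z+g(x,y)}.$$
By (16), the mean of $\omega$ under $P_{XZ}\times P_Y$ is at most $1+1/Q$. The variational inequality for divergence gives
$$I(X,Z;Y)\ge\mathbb E\log\omega-\log(1+1/Q)\ge1-\mathbb P(X\text{ heavy})-\mathbb P(Y\text{ heavy})-2/Q.$$
There are at most $K$ heavy values. With $q=\mathbb P(X\text{ heavy})$, we thus have $H(\xi)\le1+qt/2+(1-q)|\xi|$, so that $q\le2(\operatorname{def}(\xi)+1)/|\xi|$. The same holds for $Y$ and $\eta$. Since $|\xi|,|\eta|\ge Q$, the lemma follows. □

## Appendix D
## Proof of Lemma 3

Here $o(\cdot)$ refers to $\epsilon\to0$, uniformly in $V$ and $\kappa$. From (5),
$$\kappa(J\triangle J')\le2\kappa(J)+2\kappa(J').$$

A family *shatters* a set if every subset of that set is its intersection with a member of the family. Let $d(\theta)$ be the largest size of a set shattered by $\{J:\kappa(J)\le\theta\}$. Put $s=\lfloor\log_{24}\epsilon^{-1/2}\rfloor$. Among $\theta=24^i\epsilon$, $0\le i<s$, one satisfies
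$$d(24\theta)\le d(\theta)+|V|/s.$$
Let $B$ be a shattered set of size $d(\theta)$. For each $T\subseteq B$, choose $\Phi(T)$ with $\Phi(T)\cap B=T$ and $\kappa(\Phi(T))\le\theta\le\sqrt\epsilon$. This proves a).

We claim that
$$D\cap B=\emptyset,\ \ \kappa(D)\le10\theta\quad\Rightarrow\quad|D|=o(|V|).\tag{17}$$
Let $\mathcal N$ be the family of sets disjoint from $B$ with $\kappa\le11\theta$. If $\mathcal N$ shatters $B'$, then $B'$ is disjoint from $B$, and the sets $\Phi(T)\triangle D'$ with $D'\in\mathcal N$ shatter $B\cup B'$. These sets have $\kappa\le24\theta$, so $|B'|\le|V|/s$. The Sauer-Shelah lemma [23] now gives $|\mathcal N|\le2^{h_2(1/s)|V|}$. For $D$ as in (17), all the sets $D\cap J$ with $J\in\mathcal J$ belong to $\mathcal N$. Comparing with (6) proves the claim.

Draw $T_1,T_2,T_3\subseteq B$ by giving each element, independently and uniformly, one of the six nonconstant membership patterns. We use the robust Arrow theorem ([18], [19]; see [24, Corollary 2.60]):

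*There is an absolute constant $c_0$ with the following property. Let $f$ be a Boolean function on the subsets of a nonempty finite set $B$, and let $q=\mathbb P(f(T_1)=f(T_2)=f(T_3))$. Then for some $i\in B$, $f$ differs from $T\mapsto\mathbb 1(i\in T)$, or from its negation, on at most a fraction $c_0q$ of the subsets.*

The sets $\bigcap_i\Phi(T_i)$ and $\bigcap_i(V\setminus\Phi(T_i))$ miss $B$ and have $\kappa\le3\theta$. By (17), both have size $o(|V|)$, which also shows that $B\ne\emptyset$. Let $q_p$ be the value of $q$ for $f_p(T)=\mathbb 1(p\in\Phi(T))$. Then $\sum_pq_p=o(|V|)$. Define $\pi(p)$ to be the element of $B$ that the theorem assigns to $f_p$.

Let $J\in\mathcal J$. Take $T\subseteq B$ uniformly at random, and let $T'=T\triangle(J\cap B)$, which is also uniform. The set $J\triangle\Phi(T)\triangle\Phi(T')$ misses $B$ and has $\kappa\le10\theta$, so it has size $o(|V|)$. On the other hand,
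$$f_p(T)\oplus f_p(T')=\mathbb 1(\pi(p)\in J)$$
except with probability $2c_0q_p$, since a negation cancels in the sum. Summing over $p$ gives $|J\triangle\pi^{-1}(J)|=o(|V|)$, which is b). □

## Appendix E
## Proof of Lemma 4

The numbers $N(r-iL,iL)$, $0\le i\le r/L$, are nondecreasing and lie between $n/2$ and $2Cn$. So there are $a,h\in[0:r-L]$ with
$$N(a+L,h)\ge n/2,\qquad N(a,h+L)-N(a+L,h)\le2CLn/r.\tag{18}$$

Restrict both relations to $G\times F_{h+L}$. Call the classes of $\sim_a$ *fine*, and those of $\sim_{a+L}$ *coarse*. A coarse class is *clean* if it is a single fine class and meets $G\times F_h$.

An unclean coarse class made of $f$ fine classes contributes at least $f/2$ to the difference in (18). Hence at most $4CLn/r\le n/4$ fine classes lie in unclean classes. The set $\Omega$ of clean classes has at least $n/4$ elements.

For a generator $s$ and $x,x'\in\Omega$, write $x\to_sx'$ if $sp\in x'$ for some $p\in x$. Since clean classes are both fine and coarse, (7) applied to $s$ and $s^{-1}$ shows that $\to_s$ is a partial bijection. Extend each $\to_s$ to a permutation of $\Omega$. This defines an action of $F$.

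For each $x\in\Omega$, choose $p_x\in x\cap(G\times F_h)$. For fixed $v\in F_L$, the map from $x$ to the fine class of $vp_x$ is injective, by (7) applied to $v^{-1}$. So for all but $4CL|F_L|n/r$ points $x$, every $vp_x$ with $v\in F_L$ lies in a clean class.

For such a point, induction on the length of $v$ shows that $vx$ is the class of $vp_x$. If $vx=x$, then $vp_x\sim_rp_x$, and the two names agree. Conversely, if the names agree, then the labels agree by (3), so $vp_x\approx p_x$ and $vx=x$. By (4), $x$ passes. Dividing the number of exceptions by $|\Omega|\ge n/4$ completes the proof. □

## References

[1] C. E. Shannon, "Communication theory of secrecy systems," *Bell Syst. Tech. J.*, vol. 28, 1949.

[2] H. Yamamoto, "A source coding problem for sources with additional outputs to keep secret from the receiver or wiretappers," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[3] M. Benammar and A. Zaidi, "Secure lossy source coding for some classes of Helper and Gray-Wyner models," arXiv:1701.03621.

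[4] R. M. Gray and A. D. Wyner, "Source coding for a simple network," *Bell Syst. Tech. J.*, vol. 53, 1974.

[5] S. Asoodeh, F. Alajaji, and T. Linder, "Lossless secure source coding: Yamamoto's setting," arXiv:1510.01783.

[6] R. Tandon, L. Sankar, and H. V. Poor, "Multi-user privacy: The Gray-Wyner system and generalized common information," arXiv:1106.2050.

[7] J. Körner, "The concept of single-letterization in information theory," in *Open Problems in Communication and Computation*, Springer, 1987.

[8] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," arXiv:2205.11461.

[9] L. Bowen, M. Chapman, A. Lubotzky, and T. Vidick, "The Aldous-Lyons conjecture I: Subgroup tests," arXiv:2408.00110.

[10] L. Bowen, M. Chapman, and T. Vidick, "The Aldous-Lyons conjecture II: Undecidability," arXiv:2501.00173.

[11] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, "MIP\*=RE," arXiv:2001.04383.

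[12] M. Xiao, "The uncomputability of quantum capacity," arXiv:2612.19998.

[13] R. Wydaeghe, "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[14] B. Chor and O. Goldreich, "Unbiased bits from sources of weak randomness and probabilistic communication complexity," *SIAM J. Comput.*, vol. 17, 1988.

[15] G. Cohen, "Local correlation breakers and applications to three-source extractors and mergers," in *Proc. FOCS*, 2015.

[16] E. Chattopadhyay, V. Goyal, and X. Li, "Non-malleable extractors and codes, with their many tampered extensions," in *Proc. STOC*, 2016.

[17] I. Farah, "Approximate homomorphisms," *Combinatorica*, vol. 18, 1998.

[18] G. Kalai, "A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem," *Adv. Appl. Math.*, vol. 29, 2002.

[19] E. Friedgut, G. Kalai, and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Adv. Appl. Math.*, vol. 29, 2002.

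[20] J. R. Stallings, "Topology of finite graphs," *Invent. Math.*, vol. 71, 1983.

[21] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[22] R. Ahlswede, "Coloring hypergraphs: A new approach to multi-user source coding," Parts I and II, *J. Combin. Inform. System Sci.*, vols. 4 and 5, 1979 and 1980.

[23] N. Sauer, "On the density of families of sets," *J. Combin. Theory Ser. A*, vol. 13, 1972.

[24] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.
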